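# Performance of Empirical Risk Minimization for Principal Component Regression with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the best learning rate that any form of empirical risk minimization can achieve in factor-based forecasting when the predictors may respond to past values of the target. Neither stationarity nor mixing is assumed. With strong factors and at least as many predictors as dates, every rule that ignores the direction of time in its training sample has worst-case excess risk at least of order $T^{-2/3}$. Principal component regression with a suitable eigenvalue threshold attains this order, whereas a rule that uses the direction of time attains $T^{-1}$ up to logarithms. We obtain the corresponding rates for weak factors and smaller panels, and show that the polynomial gap disappears when the predictors are strictly exogenous.

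**Keywords:** empirical risk minimization, principal component regression, feedback, time reversal, minimax rate

**JEL:** C14, C22, C38, C53

## 1 Introduction

Principal component regression (PCR) forecasts a target $Y_t$ from a few principal components of a vector $X_t$ of $p$ predictors. In practice it is run recursively, with the components and the regression recomputed at each date. Brownlees, Guðmundsson and Wang (2026), henceforth BGW, view PCR as regularized empirical risk minimization (ERM). They prove an oracle inequality for stationary, geometrically mixing data and ask which learning rate is optimal.

We study that question when the predictors are only predetermined. They may then respond to past outcomes, as prices and policy instruments do. We call this *feedback*.

An empirical risk is a sum over dates, so it does not depend on the order of the training sample. Call a forecasting rule *symmetric* if it shares this property. PCR, ridge, the lasso and partial least squares are symmetric, also when tuned by information criteria or random-fold cross-validation. So are the usual online-learning remedies for the instability of ERM, such as exponential weights and following the regularized leader. Call a rule *reversible* if it is merely unchanged when the training sample is read backwards. This wider class also allows cross-validation and cross-fitting with symmetrically placed blocks.

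Our main result is that PCR is minimax optimal among all these rules, and that all of them are polynomially suboptimal. Let $\rho$ be the ratio of the idiosyncratic eigenvalue level to the factor eigenvalue level, and let $\delta=\min(1,p/T)$. The minimax excess risks are as follows.

| Rules | Rate | Strong factors, $p\ge T$ |
|---|---|---|
| Symmetric or reversible | $\rho^{2/3}\delta^{1/3}$, up to constants | $T^{-2/3}$ |
| Unrestricted | $\rho$, up to logarithms | $T^{-1}$ |
| Symmetric, with exogenous predictors | $\rho$, up to $T^{o(1)}$ | $T^{-1}$ |

The lower bound rests on two factor models with opposite regression coefficients. Up to a rotation of the predictors, a training sample from the first has exactly the law of a training sample from the second read backwards. The upper bound rests on a deterministic inequality for recursively computed principal components, which needs no eigenvalue gap at intermediate dates.

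Three literatures are close to this work.

The first concerns diffusion index forecasts (Stock and Watson, 2002; Bai and Ng, 2006) and factor estimation under instability (Bates et al., 2013). For independent data, Hucker and Wahl (2022), Kim et al. (2026) and Zhao (2026) give risk bounds for PCR and compare it with other spectral estimators.

The second concerns adaptively collected data (Lai and Wei, 1982). Agarwal et al. (2023) bound the estimation error of adaptive PCR when the measurement errors are centered and sub-Gaussian and the signal already stands out from them. Our idiosyncratic terms are restricted only in spectral norm. Deshpande et al. (2018) use time order to debias inference. Khamaru et al. (2021), Lin et al. (2023) and Lattimore (2023) prove lower bounds that apply to all estimators. To our knowledge, no earlier result quantifies the minimax cost of ignoring time order in regression.

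The third is online learning. Our unrestricted benchmark combines the online principal components of Karnin and Liberty (2015) with the forecaster of Vovk (2001) and Azoury and Warmuth (2001). We use it only as a yardstick.

Section 2 gives the assumptions, Section 3 the main results and Section 4 their proof. Section 5 removes the assumption of fixed loadings, and Section 6 concludes. The appendix contains the remaining proofs.

## 2 Notation, Preliminaries and Assumptions

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\lambda_j(A)$ for the $j$-th largest eigenvalue, $A^+$ for the pseudoinverse and $e_j$ for the $j$-th coordinate vector. Put $S_t=\sum_{s\le t}X_sX_s'$. Positive constants $c,C$ may change from line to line. They depend only on $K$ and $r$ below and, in Theorem 3, on $\eta$. All statements are for $T$ sufficiently large in terms of the same quantities.

**Assumption 1 (Distribution).** There is a filtration $\{\mathcal F_t\}$ such that $X_t$ is $\mathcal F_{t-1}$-measurable and $Y_t$ is $\mathcal F_t$-measurable. With $\mu_t=\mathbb E(Y_t\mid\mathcal F_{t-1})$ and $\varepsilon_t=Y_t-\mu_t$, we have $|\mu_t|\le1$ and $\mathbb E(\varepsilon_t^2\mid\mathcal F_{t-1})\le1$.

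The predictors are called *strictly exogenous* if $X_1,\dots,X_T$ are all $\mathcal F_0$-measurable.

**Assumption 2 (Principal components).** We have $X_t=BP_t+u_t$, where $B$ is a nonrandom $p\times K$ matrix with $B'B=\lambda I_K$ and $B'u_t=0$. Almost surely,
$$\tfrac14I_K\preceq\frac1T\sum_{t=1}^TP_tP_t'\preceq2I_K,\qquad\Big\|\frac1T\sum_{t=1}^Tu_tu_t'\Big\|\le\nu .$$

This is the orthogonal decomposition used by BGW, with conditions placed only on full-sample second moments. The bound $\frac14I_K$ makes our lower bounds stronger and is not used in any upper bound.

**Assumption 3 (No approximation error).** We have $\mu_t=P_t'\vartheta$ for a nonrandom $\vartheta$ with $\|\vartheta\|\le1$.

**Assumption 4 (Dimensions).** The number $K$ is fixed. For some fixed $r>0$, the quantities $\rho=\nu/\lambda$ and $\delta=\min(1,p/T)$ satisfy $T^{-1}\le\rho\le\delta T^{-r}$.

In the parametrization of BGW, $\lambda\asymp p^\alpha$. If the idiosyncratic panel has squared spectral norm of order $p+T$, as it does with independent Gaussian entries, then
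$$\rho\asymp p^{-\alpha}+p^{1-\alpha}/T .$$

A *rule* maps the training sample $(X_s,Y_s)_{s<t}$ and the current predictor $X_t$ to a forecast $\hat Y_t$. It may be randomized and may depend on $t,T,p,K,\lambda,\nu$. It is *symmetric* if permuting the training pairs leaves the law of its output unchanged. It is *reversible* if this holds for the single permutation $s\mapsto t-s$. Its excess risk is
$$\mathcal E(\hat Y)=\frac1T\sum_{t=1}^T\mathbb E\big[(Y_t-\hat Y_t)^2-(Y_t-\mu_t)^2\big]=\frac1T\sum_{t=1}^T\mathbb E(\hat Y_t-\mu_t)^2 .$$

For $\Lambda\ge1$, let $\Pi_t$ project onto the eigenvectors of $S_t$ with eigenvalue above $\Lambda T\nu$. The rule $\mathrm{PCR}(\Lambda)$ minimizes the empirical risk over the range of $\Pi_{t-1}$. Its forecast is
$$X_t'\,\Pi_{t-1}S_{t-1}^+\sum_{s<t}X_sY_s ,$$
truncated to $[-1,1]$. This rule is symmetric.

## 3 Performance of Empirical Risk Minimization

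Let $\mathcal P$ be the class of processes satisfying Assumptions 1–3. Our main result is the following.

**Theorem 1.** *Suppose Assumption 4 holds.*

*(i) Every reversible rule satisfies $\sup_{\mathcal P}\mathcal E\ge c\rho^{2/3}\delta^{1/3}$.*

*(ii) With $\Lambda=(\delta/\rho)^{1/3}$, the rule $\mathrm{PCR}(\Lambda)$ satisfies $\sup_{\mathcal P}\mathcal E\le C\rho^{2/3}\delta^{1/3}$.*

*(iii) Over all rules, $\rho\le\inf_{\hat Y}\sup_{\mathcal P}\mathcal E\le C\rho\log^2T$. The lower bound holds even for strictly exogenous predictors.*

Part (ii) follows from an oracle inequality in which the relation between target and predictors is left unspecified. Define
$$\mathcal A=\mathbb E\min_{\|\vartheta\|\le1}\frac1T\sum_{t=1}^T(\mu_t-P_t'\vartheta)^2,\qquad\omega_T=2^{\sqrt{\log_2T}}=T^{o(1)} .$$

**Theorem 2.** *Suppose Assumptions 1, 2 and 4 hold. For every $\Lambda\ge1$,*
$$\mathcal E(\mathrm{PCR}(\Lambda))\le C\Big[\mathcal A\log T+(\Lambda+\omega_T)\rho+\frac{\delta}{\Lambda^2}+\frac{\log^2T}{T}\Big].$$
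*If the predictors are strictly exogenous, the term $\delta/\Lambda^2$ can be deleted.*

The gap in Theorem 1 is caused by feedback. With exogenous predictors, however unstable, $\mathrm{PCR}(1)$ attains the optimal rate $\rho$ up to a factor $T^{o(1)}$. Under feedback, an estimated component can be correlated with past forecast errors. Discarding all components below $\Lambda$ limits the resulting loss to $\delta/\Lambda^2$, at a cost of $\Lambda\rho$ in bias. Part (i) says that no penalty, debiasing step or nonlinear learner can improve on this compromise while remaining reversible.

The rates of BGW can be faster than $\rho$ because their class is smaller. We do not improve their bound within that class, and the dependence in our lower bound lasts far longer than their mixing condition allows. Stationarity alone, however, does not remove the gap (Remark 1).

## 4 Proof of Main Result

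From now on we multiply $X_t$ by $(T\nu)^{-1/2}$ and put $R=\rho T$, so that $1\le R\le T^{-r}\min(p,T)$. In these units $B'B=I_K/R$ and $\|\sum_tu_tu_t'\|\le1$, and the PCR threshold is $\Lambda$. Moreover,
$$\lambda_{K+1}(S_T)\le1,\qquad\lambda_1(S_T)\le6T. \tag{1}$$
For $\|\vartheta\|\le1$ we have $P_t'\vartheta=X_t'\theta$, where $\theta=RB\vartheta$ and $\|\theta\|^2\le R$.

Put $n=\lfloor\min(p,T)/2\rfloor$. For the lower bounds we specify a process up to a date no later than $n$, with $\vartheta=\pm e_1$ and $\|P_t\|\le1$, and then *complete* it as follows. On the remaining dates $t\le T/2$, set $X_t=0$ and $Y_t=0$. For $t>T/2$, set $u_t=0$, let $P_t$ cycle through $\{-1,1\}^K$, and set $Y_t=P_t'\vartheta$. This gives the bounds on $T^{-1}\sum_tP_tP_t'$ in Assumption 2.

### Proof of Theorem 1(i)

We give each observation two scores. One governs its inner products with earlier observations, and the other its inner products with later ones. The two scores have opposite correlations with the target, and reversing time exchanges them.

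*Step 1: a Gram matrix.* Let $c_0\in(0,1)$ be a small absolute constant, and put
$$M=\big\lceil(n/(c_0R))^{2/3}\big\rceil,\qquad\kappa=\frac1{RM^2}.$$
Then $2\le M\le n$ and $\kappa n\sqrt M\le c_0$.

For $t\le n$, let $y_t$ be a random sign and let $\xi_t$ be a sum of $M-1$ random signs. Let $W$ be a symmetric $n\times n$ matrix with zero diagonal and $N(0,c_0/n)$ entries above it. All these signs and entries are independent. For $\sigma\in\{-1,1\}$, put $f_t=\xi_t+\sigma y_t$ and define a symmetric matrix $G$ by
$$G_{tt}=\tfrac12,\qquad G_{st}=\kappa(\xi_s-\sigma y_s)(\xi_t+\sigma y_t)+W_{st}\quad(s<t). \tag{2}$$
The matrix $H=G-\kappa ff'$ has entries
$$H_{tt}=\tfrac12-\kappa f_t^2,\qquad H_{st}=-2\sigma\kappa y_sf_t+W_{st}\quad(s<t). \tag{3}$$

Since $\mathbb Ef_t^2=M$ and $\mathbb Ef_t^4\le3M^2$,
$$\mathbb E\|H-\tfrac12I-W\|_F^2\le3n\kappa^2M^2+4n^2\kappa^2M\le7c_0^2 .$$
The standard bound for Gaussian matrices gives $\mathbb E\|W\|\le C\sqrt{c_0}$. Hence the event $\mathcal G=\{\|H-\frac12I\|<\frac12\}$ fails with probability at most $C\sqrt{c_0}$, where $C$ is absolute.

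*Step 2: a process in $\mathcal P$.* Let $\mathcal F_{t-1}$ be generated by $W$, $f_1,\dots,f_t$ and $y_1,\dots,y_{t-1}$. By (3), the leading $t\times t$ block $H_{[t]}$ is $\mathcal F_{t-1}$-measurable. Let $n_*$ be the largest $t\le n$ with $\|H_{[t]}-\frac12I\|<\frac12$, or zero if there is none. This norm is nondecreasing in $t$, so $\{t\le n_*\}\in\mathcal F_{t-1}$.

Fix an orthogonal $p\times p$ matrix $O$. For $t\le n_*$, let $l_t\in\mathbb R^{p-K}$ be the last row of the lower Cholesky factor of $H_{[t]}$, padded with zeros. Set
$$P_t=\frac{f_t}Me_1,\qquad X_t=O\begin{pmatrix}R^{-1/2}P_t\\ l_t\end{pmatrix},\qquad Y_t=y_t .$$
Take $B$ to be $R^{-1/2}$ times the first $K$ columns of $O$, take $\vartheta=\sigma e_1$, and complete the process.

The variable $f_t$ is a sum of $M$ exchangeable signs, one of which is $\sigma y_t$. Therefore
$$\mathbb E(y_t\mid\mathcal F_{t-1})=\sigma f_t/M=P_t'\vartheta .$$
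Also $\|\sum_tu_tu_t'\|=\|H_{[n_*]}\|\le1$. Thus the process belongs to $\mathcal P$ for every $\sigma$ and $O$. On $\mathcal G$ we have $n_*=n$ and $X_s'X_t=G_{st}$ for all $s,t\le n$.

*Step 3: reversal.* Fix $t\le n$ and let $D^\sigma=(G_{[t]},y_1,\dots,y_{t-1},f_t)$. Let $\overleftarrow D$ denote $D$ with the indices $1,\dots,t-1$ reversed.

Relabel the variables $\xi_s$, $y_s$ and $W$ by the same reversal, which preserves their joint law. By (2), the entry $(s,s')$ of the matrix in $\overleftarrow{D^-}$, for $s<s'<t$, is then
$$\kappa(\xi_s-y_s)(\xi_{s'}+y_{s'})+W_{ss'} .$$
This is exactly the corresponding entry of $D^+$. The score $f_t$ has the same law in both cases and is independent of the earlier variables and of $W$.

Only the last column differs. Its entries are $\kappa(\xi_s-y_s)f_t+W_{st}$ in $D^+$ and $\kappa(\xi_s+y_s)f_t+W_{st}$ in $\overleftarrow{D^-}$. Two normal laws with covariance $v^2I$ and means at distance $a$ have total variation distance at most $a/(2v)$. Conditioning on the other variables gives
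$$\mathrm{TV}\big(D^+,\overleftarrow{D^-}\big)\le\frac{\kappa\sqrt n\,\mathbb E|f_t|}{\sqrt{c_0/n}}\le\sqrt{c_0}. \tag{4}$$

*Step 4: conclusion.* Draw $O$ from Haar measure, independently of everything else. On $\mathcal G$, given the other variables, $(X_1,\dots,X_t)$ has the unique rotation-invariant law with Gram matrix $G_{[t]}$.

Let $\phi$ be the forecast obtained by drawing predictors from that law and applying the rule with outcomes $y_1,\dots,y_{t-1}$. Set $\phi=0$ if $G_{[t]}$ is not positive semidefinite. On $\mathcal G$ we may take $\phi=\hat Y_t$. By reversibility and (4), the laws of $(\phi,f_t)$ for $\sigma=1$ and $\sigma=-1$ are within $\sqrt{c_0}$ in total variation.

Let $\mathcal B^\sigma=\{f_t^2\ge M/2,\ \sigma f_t\phi\le0\}$. These two events cover $\{f_t^2\ge M/2\}$, which has probability at least $1/12$ by the Paley–Zygmund inequality. Hence, for small $c_0$,
$$\sum_{\sigma=\pm1}\mathbb P^\sigma(\mathcal B^\sigma\cap\mathcal G)\ge\tfrac1{12}-C\sqrt{c_0}\ge\tfrac1{24}.$$
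On $\mathcal B^\sigma\cap\mathcal G$ we have $(\hat Y_t-\mu_t)^2\ge f_t^2/M^2\ge1/(2M)$. Summing over $t\le n$ and averaging over $\sigma$ and $O$,
$$\sup_{\mathcal P}\mathcal E\ge\frac n{96MT}\ge c\,\frac{R^{2/3}n^{1/3}}T\ge c\rho^{2/3}\delta^{1/3}.\qquad\square$$

**Remark 1.** Suppose $p\ge2T+K$, and run Steps 1 and 2 for $n=2T$ dates, with zeros after $n_*$. Concatenate independent copies of this block, using the same $\sigma$ and $O$, and shift by a uniform random phase. The result is strictly stationary. It satisfies Assumptions 1–3 with $2\nu$ in place of $\nu$, except for the bound $\frac14I_K$, which no upper bound uses. With probability at least $1/2$ the sample lies inside one block, and Steps 3 and 4 apply to any run of consecutive dates in a block. The gap therefore also occurs among stationary processes.

### Proof of Theorem 2 and Theorem 1(ii)

Let $V_t$ contain $K$ leading orthonormal eigenvectors of $S_t$. By (1), the range of $\Pi_t$ lies in that of $V_t$. Call a date $t$ *regular* if $X_t'(I+S_{t-1})^{-1}X_t\le3$, and write $\sum^*$ for a sum over regular dates. Put
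$$a_t=\Pi_{t-1}S_{t-1}^+X_t,\qquad h_t=a_t'S_{t-1}a_t .$$
The next two results are deterministic.

**Lemma 1.** *For every sequence satisfying (1):*

*(i) at most $C\log T$ dates are not regular;*

*(ii) $\sum^*h_t\le C\log T$;*

*(iii) $\sum^*\|V_{t-1}'(S_{t-1}+zI)^{-1}X_t\|^2\le4K/z$ for every $z\ge1$.*

**Proposition 1.** *For every sequence satisfying (1) and every $\theta\in\mathbb R^p$,*
$${\sum}^*\big(X_t'(I-\Pi_{t-1})\theta\big)^2\le C(\Lambda+\omega_T)\|\theta\|^2 .$$

Feedback enters only through the following bound.

**Proposition 2.** *Under Assumptions 1, 2 and 4,*
$$\mathbb E{\sum}^*\Big(a_t'\sum_{s<t}X_s\varepsilon_s\Big)^2\le C\log^2T+C\frac{\min(p,T)}{\Lambda^2}.$$
*With strictly exogenous predictors, the left side is at most $C\log T$.*

On each path, write $\mu_t=X_t'\theta+b_t$, where $\theta$ corresponds to the minimizer in the definition of $\mathcal A$. The error of the untruncated forecast is
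$$-X_t'(I-\Pi_{t-1})\theta+a_t'\sum_{s<t}X_s\varepsilon_s+\Big(a_t'\sum_{s<t}X_sb_s-b_t\Big).$$
The square of the last term is at most $2h_t\sum_sb_s^2+2b_t^2$. Truncation cannot increase the error, and it limits the loss on each nonregular date to 4. Lemma 1 and Propositions 1 and 2 now give Theorem 2.

For $\Lambda=(\delta/\rho)^{1/3}\ge T^{r/3}$, we have $\Lambda\ge\omega_T$ and
$$\Lambda\rho=\delta/\Lambda^2=\rho^{2/3}\delta^{1/3}\ge T^{r/3-1}.$$
Since $\mathcal A=0$ on $\mathcal P$, Theorem 1(ii) follows. $\square$

Theorem 1(iii) is proved in the appendix.

## 5 Performance of Empirical Risk Minimization without Fixed Loadings

So far the loading space has been fixed in advance. We now let it respond to past outcomes as well, and keep only eigenvalue conditions.

Let $\mathcal P^*$ consist of the processes that satisfy Assumption 1 and the following conditions, stated in the original units:

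- $\mathbb E(e^{a\varepsilon_t}\mid\mathcal F_{t-1})\le e^{a^2/2}$ for all real $a$;
- $\mu_t=X_t'\theta$ for a nonrandom $\theta$ with $\|\theta\|^2\le1/\lambda$;
- almost surely, $\lambda_1(S_T/T)\le6\lambda$ and $\lambda_{K+1}(S_T/T)\le\nu$.

A *moment rule* uses the training sample only through $S_{t-1}$ and $\sum_{s<t}X_sY_s$. PCR and ridge are moment rules.

**Theorem 3.** *Suppose Assumption 4 holds and $p\ge T$, and fix $\eta>0$. The minimax excess risk over $\mathcal P^*$ lies*

*(i) between $\rho$ and $C\rho\log^2T$ for unrestricted rules;*

*(ii) between $c\rho^{2/3}$ and $CT^\eta\rho^{2/3}$ for symmetric rules, and likewise for reversible rules;*

*(iii) between $c\rho^{1/2}$ and $C\rho^{1/2}$ for moment rules.*

The exponent $2/3$ therefore survives, although PCR no longer attains it. The rule behind (ii) searches over all orderings of the training sample and is not meant for practical use. Its analysis shows that two coefficients, each consistent with the data under some ordering, must have similar fitted values. This requires an instrument that is nearly predetermined under two orderings at once. We obtain one from a theorem developed to study products of orthogonal projections.

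## 6 Conclusions

Under feedback, ERM over thresholded principal components is minimax optimal among all rules that ignore the direction of time, provided the loadings are fixed. Its rate $\rho^{2/3}\delta^{1/3}$ is polynomially slower than the best possible rate. Closing the gap requires a rule that distinguishes earlier observations from later ones. We have treated $K$ as fixed, and the sharp dependence on a growing number of components remains open.

## A Proofs

We use the normalization of Section 4 throughout.

**Proof of Lemma 1.** (i) Suppose $m$ dates are not regular, and let $\tilde S$ be the sum of $X_tX_t'$ over them. Each partial sum of $\tilde S$ is dominated by the corresponding $S_t$. The matrix determinant lemma therefore gives $\det(I+\tilde S)\ge4^m$. On the other hand, $\tilde S\preceq S_T$ has rank at most $m$, so (1) gives $\det(I+\tilde S)\le(1+6T)^K2^m$.

For the other two parts, put $D=V_{t-1}'S_{t-1}V_{t-1}$ and $w=V_{t-1}'X_t$. By interlacing, $\lambda_j(S_t)\ge\lambda_j(D+ww')$ for $j\le K$.

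(ii) The sum $\sum_{j\le K}\log(1+\lambda_j(S_t))$ lies in $[0,K\log(1+6T)]$. At date $t$ it increases by at least $\log(1+x)$, where $x=w'(I+D)^{-1}w$. On regular dates $x\le3$, so $h_t\le2x\le6\log(1+x)$.

(iii) The sum $\sum_{j\le K}\lambda_j(S_t)/(\lambda_j(S_t)+z)$ lies in $[0,K]$. By the Sherman–Morrison formula it increases by at least
$$\frac{z\|(D+zI)^{-1}w\|^2}{1+w'(D+zI)^{-1}w}.$$
The denominator is at most 4 on regular dates. $\square$

**Proof of Proposition 1.** For $z\ge1$, the usual recursive least squares identity reads
$$\theta'(S_{t-1}+zI)^{-1}\theta-\theta'(S_t+zI)^{-1}\theta=\frac{(X_t'(S_{t-1}+zI)^{-1}\theta)^2}{1+X_t'(S_{t-1}+zI)^{-1}X_t}.$$
Summing gives
$${\sum}^*\big(X_t'(S_{t-1}+zI)^{-1}\theta\big)^2\le4\|\theta\|^2/z. \tag{5}$$

We approximate the spectral cutoff by a combination of these resolvents. Let $k=\lceil\sqrt{\log_2T}\rceil$ and $z_j=2^j$, so that $z_k\le2\omega_T$. Define
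$$q(x)=\prod_{j=1}^k\frac x{x+z_j},\qquad g(x)=1-q(x)=\sum_{j=1}^k\frac{c_jz_j}{x+z_j},\qquad c_j=\prod_{i\ne j}\frac1{1-2^{i-j}} .$$
Here $|c_j|\le\prod_{m\ge1}(1-2^{-m})^{-1}<4$. Also $0\le g(x)\le\min(1,2z_k/x)$, and $q\le2^{-k(k+1)/2}\le T^{-1/2}$ on $[0,1]$.

Drop the index $t-1$ and put $J=VV'$. Then
$$I-\Pi=g(S)+J\big(q(S)-\Pi\big)+(I-J)q(S).$$
We bound the contributions of the three terms in turn.

For the first, (5) and the triangle inequality give
$$\Big({\sum}^*(X_t'g(S)\theta)^2\Big)^{1/2}\le8\|\theta\|\sum_j\sqrt{z_j}\le C\sqrt{z_k}\,\|\theta\| .$$

For the second, put $z=\Lambda+2z_k$. Then
$$|q(x)-1\{x>\Lambda\}|\le\min(1,z/x)\le\frac{2z}{x+z}.$$
By Lemma 1(iii), the corresponding sum of squares is at most $16Kz\|\theta\|^2$.

For the third, $S\preceq I$ on the range of $I-J$. Hence $\|(I-J)X_t\|^2\le6$ on regular dates, and the sum of squares is at most $T\cdot6T^{-1}\|\theta\|^2$. $\square$

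**Proof of Proposition 2.** With exogenous predictors, the term at date $t$ has expectation at most $h_t$ given $\mathcal F_0$, and Lemma 1(ii) applies.

In general, put $d_s=BP_s$ and split $\sum_{s\le t}X_s\varepsilon_s=m_t+w_t$, where
$$m_t=\sum_{s\le t}d_s\varepsilon_s,\qquad w_t=\sum_{s\le t}u_s\varepsilon_s .$$
Both are martingales, because $B$ is nonrandom.

*The idiosyncratic part.* Since $B'w_{t-1}=0$, we have $w_{t-1}'S_{t-1}w_{t-1}\le\|w_{t-1}\|^2$. By Cauchy–Schwarz,
$$(a_t'w_{t-1})^2\le X_t'\Pi_{t-1}(S_{t-1}^+)^3X_t\;\|w_{t-1}\|^2 .$$
For $x>\Lambda$ we have $x^{-3}\le4/(\Lambda(x+\Lambda)^2)$. By Lemma 1(iii), the first factors therefore sum over regular dates to at most $16K/\Lambda^2$. Doob's inequality gives
$$\mathbb E\max_t\|w_t\|^2\le4\,\mathbb E\sum_t\|u_t\|^2\le4\min(p,T).$$

*The common part.* Put $A_t=I+\sum_{s\le t}d_sd_s'$ and $Z_t=m_t'A_t^{-1}m_t$. We have $A_t\preceq3I+2S_t$, and $\|a_t\|^2\le h_t$ because $\Lambda\ge1$. Hence $(a_t'm_{t-1})^2\le5h_tZ_{t-1}$. Moreover,
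$$\mathbb E(Z_t-Z_{t-1}\mid\mathcal F_{t-1})\le d_t'A_t^{-1}d_t,\qquad\sum_td_t'A_t^{-1}d_t\le\log\det A_T\le K\log(1+2T).$$

Let $\Gamma_0=C\log T$ be the bound in Lemma 1(ii), and put $\Gamma_t=\Gamma_0-\sum^*_{s\le t}h_s$. This variable lies in $[0,\Gamma_0]$ and is $\mathcal F_{t-1}$-measurable. Summation by parts gives
$${\sum}^*h_tZ_{t-1}\le\sum_t\Gamma_t(Z_t-Z_{t-1}).$$
The right side has expectation at most $\Gamma_0K\log(1+2T)$. $\square$

The remaining upper bounds use the procedure of Karnin and Liberty (2015). Fix $\Delta>1$ and start with $Q=I$. At date $t$, as long as $\|QS_tQ\|>\Delta$, append a leading unit eigenvector $v$ of $QS_tQ$ to a list $v_1,v_2,\dots$ and replace $Q$ by $Q-vv'$. Ties are broken by a fixed measurable convention.

Let $\ell_t$ be the length of the list after date $t$. Record the scores $z_t=(v_1'X_t,\dots,v_{\ell_t}'X_t,0,\dots,0)'$ and the residual $\tilde X_t=QX_t$. These are never revised, and both are $\mathcal F_{t-1}$-measurable.

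**Lemma 2.** *Under (1), $\ell_T\le L:=\lceil K\log(6T)/\log\Delta\rceil$ and $\|\sum_t\tilde X_t\tilde X_t'\|\le(L+1)\Delta$.*

*Proof.* Suppose $v_i$ is added at date $t$. For $w$ in the span of the later vectors, $v_i'S_tw=0$. Hence
$$(v_i+w)'S_T(v_i+w)\ge(v_i+w)'S_t(v_i+w)\ge\Delta .$$
Taking successive Schur complements, the matrix $(v_i'S_Tv_j)_{i,j}$ has determinant at least $\Delta^{\ell_T}$. By interlacing and (1), this determinant is at most $(6T)^K$. This proves the first claim.

On the dates with a given value of $\ell_t$, the projector $Q$ is constant, so these dates contribute a matrix of norm at most $\Delta$. There are at most $L+1$ such values. $\square$

We take $z_t\in\mathbb R^L$. We also use the following inequality of Vovk (2001) and Azoury and Warmuth (2001). For any sequence $(x_t,Y_t)$ and any $\gamma>0$, put $A_t=\gamma I+\sum_{s\le t}x_sx_s'$ and $\hat Y_t=x_t'A_t^{-1}\sum_{s<t}x_sY_s$. Then, for all $\beta$,
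$$\sum_t(Y_t-\hat Y_t)^2\le\sum_t(Y_t-x_t'\beta)^2+\gamma\|\beta\|^2+\sum_tY_t^2\,x_t'A_t^{-1}x_t. \tag{6}$$
In addition, $\sum_tx_t'A_t^{-1}x_t\le\log\det(A_T/\gamma)$.

**Proof of Theorem 1(iii) and Theorem 3(i).** Take $\Delta=2$, so that $L\le C\log T$. Apply (6) with $x_t=z_t$, $\gamma=1$ and $\beta=(v_i'\theta)_i$, padded with zeros. Then $\|\beta\|^2\le R$, and $z_t'\beta=\mu_t-\tilde X_t'\theta$ is $\mathcal F_{t-1}$-measurable. Since $\mathbb E(Y_t^2\mid\mathcal F_{t-1})\le2$, taking expectations gives
$$T\mathcal E\le2(L+1)R+R+CL\log T\le CR\log^2T .$$

For the lower bound, let $\xi\in\{-1,1\}^n$ and $v=\xi/\sqrt n$, padded with zeros. Take $B=R^{-1/2}(v,e_{n+1},\dots,e_{n+K-1})$ and $\vartheta=e_1$. For $t\le n$, set
$$X_t=e_t,\qquad Y_t=\xi_t\sqrt{R/n},\qquad P_t=Y_te_1,\qquad u_t=(I-vv')e_t ,$$
and complete the process. It is deterministic and belongs to both $\mathcal P$ and $\mathcal P^*$. If $\xi$ is drawn uniformly, $\xi_t$ is independent of the rule's input at date $t$. Each of the first $n$ dates therefore costs at least $R/n$ on average, so $\sup\mathcal E\ge\rho$. $\square$

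**Proof of Theorem 3(iii).** Apply (6) with $x_t=X_t$, $\beta=\theta$ and $\gamma=\rho^{-1/2}$. This is a moment rule, and
$$T\mathcal E\le\gamma R+2K\log(1+6T)+2T/\gamma\le CT\rho^{1/2}.$$

The lower bound aligns later predictors with earlier errors, a device familiar from adaptive-design lower bounds such as Lattimore (2023). Let $\xi$ be uniform on $\{-1,1\}^n$, and put $v=\xi/\sqrt n$ and $\tau=(nR)^{-1/4}$. Set $X_t=e_t$ for $t\le n$, $X_t=\tau v$ for $n<t\le2n$, and $X_t=0$ afterwards. Consider two families of processes in $\mathcal P^*$.

- In family A, $\theta=0$ and $Y_t=a\xi_t1\{t\le n\}$, with $a\in[0,1]$.
- In family B, $\xi$ is a fixed parameter, $\theta=b\sqrt R\,v$ and $Y_t=X_t'\theta$, with $b\in[\frac14,\frac12]$.

Give $a$ and $b$ uniform priors, and give $\xi$ the uniform prior in family B. Let $n/2\le k<n$. At date $n+k+1$, the inputs of a moment rule coincide in the two families when $a=q_kb$, where
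$$q_k=\frac{1+k\tau^2}{n\tau^2}\in[\tfrac12,2].$$
The variable $q_kb$ lies in $[0,1]$ and has density at most 8. The conditional means in the two families are $0$ and $b(R/n)^{1/4}$. Hence eight times the average loss in A, plus the average loss in B, is at least $\sqrt{R/n}/32$ at that date. Summing over $k$ proves the claim. $\square$

For Theorem 3(ii) we use the following theorem of Kirchheim, Kopecká and Müller (2011), restated in Kopecká and Müller (2014).

> Given $m$ affine subspaces of $\mathbb R^d$ and points $a,b$ with $\|a-b\|=1$, there is a differentiable $\varphi:\mathbb R^d\to\mathbb R$ with $\varphi(b)-\varphi(a)=1$ such that, on each of the subspaces, $\nabla\varphi$ is parallel to that subspace, and $\nabla\varphi$ is Lipschitz with a constant depending only on $m$ and $d$.

**Lemma 3.** *Let $J_1,\dots,J_m$ be orthogonal projectors on $\mathbb R^d$ and let $w$ be a unit vector. There are a constant $C$, depending only on $m$ and $d$, and a $C$-Lipschitz function $\Phi:\mathbb R^d\to[0,1]$ such that $\Phi=0$ on $\{w'x\le1\}$, $\Phi=1$ on $\{w'x\ge2\}$, and*
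$$|\Phi(x)-\Phi(J_ix)|\le C\|x-J_ix\|^2\quad\text{for all }x\text{ and }i .$$

*Proof.* Call a function *tangent* if its gradient maps the range of each $J_i$ into itself. Sums, products and smooth functions of tangent functions are tangent.

Fix a point $a$. Apply the quoted theorem to these ranges together with the $d$ coordinate hyperplanes through $a$. For each $b$ on the unit sphere around $a$, this gives a tangent $\varphi_b$ with $\varphi_b(a)=0$, $\nabla\varphi_b(a)=0$ and $\varphi_b(b)=1$. Thus $\|\nabla\varphi_b(x)\|\le C_1\|x-a\|$, with $C_1=C_1(m,d)$.

Let $F$ be the sum of $\varphi_b^2$ over a minimal $1/(2C_1)$-net of the sphere. Then $F\ge1/4$ on the sphere, and $F\le1/16$ within some distance $r_1(m,d)<1$ of $a$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 below $1/16$ and to 0 above $1/8$. Put $\chi_a=\chi(F)$ in the unit ball around $a$, and $\chi_a=0$ outside it. This function is tangent, and its gradient is bounded and Lipschitz, uniformly in $a$.

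Take a lattice with covering radius $r_1$, and define
$$\Phi(x)=1-\prod_a\big(1-\chi_a(2x)\big),$$
where $a$ runs over the lattice points with $w'a\ge3$. Near any point, only boundedly many factors differ from 1. Hence $\Phi$ is tangent, has a bounded Lipschitz gradient, and takes the required values on the two half-spaces. Finally, $\nabla\Phi(J_ix)$ is orthogonal to $x-J_ix$, so Taylor's formula gives the last claim. $\square$

**Proof of Theorem 3(ii).** The processes used for Theorem 1(i) have $|Y_t|\le1$ and belong to $\mathcal P^*$. This gives the lower bound. For the upper bound, take $\Delta=T^\eta$ in Lemma 2, so that $L\le C$, and put $d=2L+1$.

*Step 1: tests.* A *configuration* $(A,\tilde A,w,\tau)$ consists of two $d\times L$ matrices with orthonormal columns, a unit vector $w\in\mathbb R^d$ and a scale $\tau\in[T^{-2},T]$. Fix a $T^{-10}$-net of the configurations with at most $T^C$ members.

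For each member, take $\Phi$ from Lemma 3, applied to $w$ and to the spans of the first $i$ columns of $A$ and of $\tilde A$, for $0\le i\le L$. The *tests* are the functions $z\mapsto\Phi(Az/\tau)$ and $z\mapsto\Phi(\tilde Az/\tau)$ obtained in this way.

*Step 2: the rule.* Call $\tilde\theta$ *admissible* at date $t$ if $\|\tilde\theta\|^2\le R$, if $|X_s'\tilde\theta|\le1$ for $s<t$, and if some ordering of the training sample produces Karnin–Liberty scores $\tilde z_s$ such that, for every test $\psi$,
$$\Big|\sum_{s<t}\psi(\tilde z_s)(Y_s-X_s'\tilde\theta)\Big|^2\le C_2\log T\,\Big(1+\sum_{s<t}\psi(\tilde z_s)\Big). \tag{7}$$
The admissible set is compact and depends only on the unordered sample. Let $\tilde\theta_t$ be its lexicographically smallest element, or zero if it is empty. The rule forecasts $X_t'\Pi_{t-1}\tilde\theta_t$ with $\Lambda=1$, truncated to $[-1,1]$. It is symmetric.

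For predictable weights $\psi_s$, put $\Psi_t=1+\sum_{s<t}\psi_s^2$. With probability at least $1-\epsilon$,
$$\Big(\sum_{s<t}\psi_s\varepsilon_s\Big)^2\le\Psi_t\log(\Psi_t/\epsilon^2)\quad\text{for all }t$$
(Abbasi-Yadkori, Pál and Szepesvári, 2011, Theorem 1). Take a union bound over the tests and choose $C_2$ large. With probability at least $1-1/T$, the true $\theta$ then satisfies (7) under the true ordering at every date, and $\max_s|Y_s|\le C\sqrt{\log T}$. We work on this event.

*Step 3: an instrument for two orderings.* Fix $t$ and put $\zeta=\tilde\theta_t-\theta$. We claim that
$$\zeta'S_{t-1}\zeta\le CT^{1/3}(\Delta R\log T)^{2/3}. \tag{8}$$
By (1) we may assume $\|\zeta\|\ge T^{-1/2}$. We also have $\|\zeta\|^2\le4R$ and $|X_s'\zeta|\le2$ for $s<t$.

Choose a $d$-dimensional subspace containing $\zeta$ and the Karnin–Liberty vectors of both the true ordering and the ordering that makes $\tilde\theta_t$ admissible. Identify it isometrically with $\mathbb R^d$, and let $\bar X_s$ be the projection of $X_s$ onto it. Let $A_0$ and $\tilde A_0$ contain the two lists of vectors, each completed to $L$ orthonormal columns. Then $A_0z_s$ is the projection of $\bar X_s$ onto the first $\ell_s$ columns of $A_0$, and similarly for the other ordering. By Lemma 2,
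$$\sum_{s<t}\big(\|\bar X_s-A_0z_s\|^2+\|\bar X_s-\tilde A_0\tilde z_s\|^2\big)\le2d(L+1)\Delta .$$

Fix $b\in[T^{-1/2},2]$. Let $(A,\tilde A,w,\tau)$ be the net member nearest to $(A_0,\tilde A_0,\zeta/\|\zeta\|,b/(3\|\zeta\|))$, and put $\bar\psi_s=\Phi(\bar X_s/\tau)$. Since $\|X_s\|^2\le6T$, passing to the net changes each scaled projection, and each value of $w'\bar X_s/\tau$, by $O(T^{-5})$. Thus $\bar\psi_s=1$ if $X_s'\zeta\ge b$, and $\bar\psi_s=0$ if $X_s'\zeta\le b/4$. Moreover, Lemma 3 gives
$$\sum_{s<t}\big(|\bar\psi_s-\Phi(Az_s/\tau)|+|\bar\psi_s-\Phi(\tilde A\tilde z_s/\tau)|\big)\le E:=\frac{C\Delta R}{b^2},$$
where $C$ is chosen so that $E\ge1$.

Let $N=\sum_{s<t}\bar\psi_s$. Write $X_s'\zeta=(Y_s-X_s'\theta)-(Y_s-X_s'\tilde\theta_t)$, and apply (7) to each residual under its own ordering. Both residuals are bounded by $C\sqrt{\log T}$, so
$$\frac{bN}4\le\sum_{s<t}\bar\psi_sX_s'\zeta\le C\sqrt{\log T}\,\big(\sqrt N+E\big).$$
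Hence $N\le C\Delta Rb^{-3}\log T$. The same argument applies to $-\zeta$, and therefore
$$\#\{s<t:|X_s'\zeta|\ge b\}\le C\Delta Rb^{-3}\log T .$$
Integrating this bound, for every $b_0\ge T^{-1/2}$,
$$\zeta'S_{t-1}\zeta\le Tb_0^2+\frac{C\Delta R\log T}{b_0}.$$
The choice $b_0=(\Delta R\log T/T)^{1/3}$ proves (8).

*Step 4: forecast errors.* The untruncated error is $X_t'\Pi_{t-1}\zeta-X_t'(I-\Pi_{t-1})\theta$. The square of the first term is at most $h_t\,\zeta'S_{t-1}\zeta$. The excluded event contributes at most 4 to $T\mathcal E$. Lemma 1, Proposition 1 and (8) now give
$$T\mathcal E\le CT^{1/3}(\Delta R\log T)^{2/3}\log T+C\omega_TR+C\log T\le CT^{1+\eta}\rho^{2/3}.\qquad\square$$
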